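# On the Power of Large Weights in Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponential lower bound of Martens et al. (2013) on the size of Restricted Boltzmann Machines (RBMs) assumes a bound on the weights. Is anything lost by this assumption, if models are judged only by their likelihood? We show that almost everything can be lost. For every fixed $\epsilon>0$ and all large $n$, there is an RBM with $n$ visible and at most $n^2$ hidden units whose distribution $p$ has $\mathrm{KL}(p\|q)\ge(1-\epsilon)n$ bits for every RBM $q$ whose size times weight bound is at most $2^{cn}$, where $c=c(\epsilon)>0$. The uniform distribution is never more than $n$ bits away. We also determine, up to polynomial factors, what large weights are worth. For $n^{11}\le W\le 2^{n^{1/8}}$, the worst-case divergence in approximating an RBM with $n^4$ hidden units and weights bounded by $W$ falls from $n-o(n)$ to $o(1)$ as the size–weight product of the approximating RBM rises from $W/n^{11}$ to $n^{15}W$.

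## 1 Introduction

A Restricted Boltzmann Machine couples visible units $\mathbf x\in\{0,1\}^n$ to hidden units $\mathbf h\in\{0,1\}^m$ through the energy

$$E(\mathbf x,\mathbf h)=-\mathbf c^\top\mathbf x-\sum_{j=1}^m h_j(\mathbf w_j^\top\mathbf x+b_j).$$

The entries of the vectors $\mathbf w_j$ are its *weights*, the $c_i$ and $b_j$ are its *biases*, and $m$ is its *size*. It represents the distribution $q(\mathbf x)\propto\sum_{\mathbf h}e^{-E(\mathbf x,\mathbf h)}$. Maximum likelihood training on a target $p$ minimizes $\mathrm{KL}(p\|q)$, which is also a standard measure of approximation error for these models (Montúfar et al., 2011).

Martens, Chattopadhyay, Pitassi and Zemel (2013) proved that RBMs of size $n^2+1$ capture all symmetric distributions, and that distributions defined by the inner product function are hard. For a constant margin, their lower bound has the form $mC\ge 2^{\Omega(n)}$, where $C$ bounds the parameters. They asked for a bound that does not involve $C$. Later characterizations of RBMs by Gu et al. (2019) and by Reinhart and De les Coves (2026) also assume small weights. Tomar (2026), assuming a theorem from another preprint, obtains exponential bounds for sums of rectifiers with arbitrary weights, but for exact computation.

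A natural way to remove the assumption would be a weight reduction theorem, stating that every small RBM is approximated by one that is not much larger and has small weights. For Boolean classification no such theorem holds. Goldmann et al. (1992) separated large from small weights in depth-two threshold circuits, and Sherstov (2021) gave explicit separations of order $2^{\Omega(n)}$.

Those results concern the sign of a function $f$ with exponential range. The distribution proportional to $e^f$ puts negligible mass wherever $f$ is more than $O(n)$ below its maximum, so they do not separate statistical models. Straszak and Vishnoi (2019) study the parameter magnitudes needed within a fixed exponential family, but an approximating RBM is free to add new features.

That freedom defeats the obvious candidate. Take the uniform distribution on the solutions of a linear equation with $n$-bit integer coefficients. The equation can be checked modulo $O(n)$ small primes, and each congruence is a symmetric function of polynomially many copies of the inputs. By Theorem 7 of Martens et al., polynomial size and polynomial weights suffice.

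In this paper we show that weight reduction nevertheless fails. We first construct RBMs of size $n^2$ that are at divergence $(1-\epsilon)n$ from every RBM with $mC\le2^{c(\epsilon)n}$. This is within $\epsilon n$ of the error made by the uniform distribution.

Next, we locate the point at which approximation becomes possible. For $n^{11}\le W\le2^{n^{1/8}}$, we construct an RBM of size $O(n\log^{20}W)$ and weights at most $W$ that is at divergence $n-o(n)$ from every RBM with $mC\le W/n^{11}$. A matching simulation shows that, for polynomial-size RBMs in this range, $mC=W\cdot\mathrm{poly}(n)$ always suffices. Thus the product $mC$ in the bound of Martens et al. reflects a real trade-off between the two resources.

Both constructions use random choices, and both lower bounds concern $\mathrm{KL}(p\|q)$. They do not decide whether inner product itself remains hard to approximate when the weights are unrestricted.

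Section 2 develops our tools and the simulation. Section 3 gives the exponential separation, and Section 4 the sharp threshold. Proofs are in the Appendix.

## 2 RBM networks and plane waves

### 2.1 Size, weights and likelihood

Summing out the hidden units gives $q=e^f/Z$, where

$$f(\mathbf x)=\mathbf c^\top\mathbf x+\sum_j\mathrm{soft}(\mathbf w_j^\top\mathbf x+b_j),\qquad \mathrm{soft}(y)=\ln(1+e^y).$$

Following Martens et al., we view $f$ as a network and call the softplus terms *neurons*. We identify an RBM with its distribution. The entropy $H$ and the divergence $\mathrm{KL}$ are measured in bits, $\log$ has base two, and $n\ge2$.

**Definition 1.** For $m,C\ge1$, an *$(m,C)$-RBM* is an RBM with at most $m$ hidden units and with weights of magnitude at most $C$. Its biases are unrestricted.

Our lower bounds use only that each neuron is a monotone function of a linear form and varies by at most $3nC$ over the cube. They therefore also hold under the one-sided hypothesis of Theorem 10 of Martens et al., in which weights and hidden biases are at most $C$ but may be arbitrarily negative.

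### 2.2 Polynomials and their zero sets

It is well known that hidden units can implement polynomial interactions (Younes, 1996; Montúfar and Rauh, 2017). We need a version that tracks the weights.

**Lemma 2.** *Let $G$ be a sum of $T$ monomials of degree at most $d$, with coefficients of magnitude at most $A$, and let $K>0$. There is a sum of at most $(d+1)T$ neurons, with weights of magnitude at most $2A+2K$, that equals $G$ on $\{0,1\}^n$ up to an additive constant and an error of at most $(d+1)Te^{-K}$.*

**Corollary 3.** *Suppose also that $(d+1)T\le2^n$, that $G$ takes nonnegative integer values on the cube, and that its zero set $S$ is nonempty. Then some $\big((d+1)T,\,6n(A+1)\big)$-RBM $p$ is within total variation distance $2^{-n}$ of the uniform distribution on $S$, and has $H(p)\le\log|S|+2$.*

### 2.3 Distributions that bounded RBMs cannot tell apart

A *plane wave* is a function $e^{\mathrm i\theta^\top\mathbf x}$ with $\theta\in\mathbb R^n$. For distributions $p$ and $\nu$ on the cube, put

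$$\Delta(p,\nu)=\sup_\theta\big|\mathbb E_p\,e^{\mathrm i\theta^\top\mathbf x}-\mathbb E_\nu\,e^{\mathrm i\theta^\top\mathbf x}\big|.$$

This satisfies the triangle inequality and is at most twice the total variation distance.

**Lemma 4.** *For all distributions $p,\nu$ and every $(m,C)$-RBM $q$,*

$$\mathrm{KL}(p\|q)\ \ge\ H(\nu)-H(p)-1-O\big(\Delta(p,\nu)\,mC\,n^2\log n\big).$$

Intuitively, a bounded RBM assigns nearly the same average log-likelihood to $p$ and to $\nu$, and no model can encode $\nu$ in fewer than $H(\nu)$ bits. The passage from plane waves to threshold functions follows Gopalan et al. (2018).

Our task is therefore to find a polynomial with few zeros, whose zero set looks to every plane wave like a distribution of high entropy.

### 2.4 Simulating large weights by many hidden units

The next theorem limits how strong a separation can be. The number of hidden units it uses is linear in $W$, up to logarithmic factors.

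**Theorem 5.** *Let $p$ be an $(m,W)$-RBM, let $0<\epsilon<1$, and put $\Lambda=n+\ln(mW/\epsilon)$. There is an RBM $q$ with $O(m^2W\Lambda^4/\epsilon)$ hidden units and weights of magnitude $O(\Lambda)$ such that $|\ln p(\mathbf x)-\ln q(\mathbf x)|\le\epsilon$ for all $\mathbf x$.*

As in Barron (1993), we pass through a Fourier expansion. On binary inputs the frequencies can be reduced modulo $2\pi$, which removes the large weights. We then build each cosine from softplus neurons. These must all have output coefficient one, so we use an equal-weight quadrature on the circle.

## 3 $n^2$-sized RBMs can require an exponential size–weight product

Both of our constructions use an integer-weighted inner product together with a binary register that holds its value. The next lemma says that product tests barely notice when the register is slightly wrong. Nearby level sets of such forms were compared by Goldmann et al. (1992), and coefficient sets with small Fourier coefficients were used for a similar purpose by Sherstov (2021).

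For an integer $L\ge5$, let $M=2^L$ and $k=100L$, and let $R=2^\ell$ be the least power of two with $R\ge(k+1)M$. Then $\ell=L+O(\log L)$ and $R<2(k+1)M\le M^3$.

**Lemma 6.** *There are $u_1,\dots,u_k\in\{0,\dots,M-1\}$ such that $Q(\mathbf y,\mathbf y')=\sum_i u_iy_iy_i'$ has the following property. For every integer $0\le s\le M$ and all complex-valued functions $f_1,f_2,f_3$ of modulus at most one,*

$$\Big|\mathbb E\,f_1(\mathbf y)f_2(\mathbf y')\big[f_3(Q+s)-f_3(Q)\big]\Big|\le\frac{30ks}{M},$$

*where $\mathbf y,\mathbf y'$ are independent and uniform in $\{0,1\}^k$.*

Note that $Q+s$ always fits in an $\ell$-bit register.

**Theorem 7.** *For every $0<\epsilon<1$ there is $c>0$ such that the following holds for all sufficiently large $n$. There is an $(n^2,2^n)$-RBM $p$ on $n$ visible units such that every $(m,C)$-RBM $q$ with $mC\le2^{cn}$ has*

$$\mathrm{KL}(p\|q)\ge(1-\epsilon)n.$$

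We take a large constant number of random blocks and append the value of $Q$ on every pair of them, in the manner of the generator of Babai et al. (1992). Most visible units then belong to registers, and a polynomial of degree four checks that all registers are correct. By Lemma 6, a plane wave barely notices if we add to each register a random number of almost $L$ bits.

## 4 A sharp threshold for the size–weight product

### 4.1 The lower bound

The construction above loses strength well before $mC$ reaches the magnitude of its weights, because a model with moderate weights can enforce the leading digits of each register. Our second construction withholds nearly all of its structure until the end.

**Theorem 8.** *Let $n$ be sufficiently large and let $n^{11}\le W\le2^{n^{1/8}}$. There is an RBM $p$ on $n$ visible units, with $O(n\log^{20}W)$ hidden units and weights of magnitude at most $W$, such that every $(m,C)$-RBM $q$ with $mC\le W/n^{11}$ has*

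$$\mathrm{KL}(p\|q)\ge n-O(n^{7/8}).$$

*The implied constants are absolute.*

The idea is to use Lemma 6 to conceal a sign. A *carrier* is a triple $(\mathbf y,\mathbf y',z)$ whose register $z$ equals either $Q$ or $Q+1$. Its sign $\xi=2(z-Q)-1$ is a quadratic polynomial with coefficients of order $M$, yet its correlation with any plane wave is only of order $1/M$, ignoring logarithmic factors. A product of twenty signs thus costs weights of order $M^{20}$ to compute and has correlation of order $M^{-20}$. The agreement of these two exponents makes the threshold sharp.

Almost all visible units form a *payload*. Each payload unit is the product of twenty concealed signs and one quadratic term in some additional random bits. The signs defeat plane waves that depend weakly on the payload, and the quadratic terms defeat the others. The combination of an expanding set system with quadratic terms comes from the small-bias generator of Mossel et al. (2006). The division of plane waves according to variance follows Gopalan et al. (2018).

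### 4.2 Optimality

Let $\mathcal E_{n,W}(B)$ be the supremum, over all $(n^4,W)$-RBMs $p$, of the infimum of $\mathrm{KL}(p\|q)$ over all $(m,C)$-RBMs $q$ with $mC\le B$. Taking $q$ uniform shows that $\mathcal E_{n,W}(B)\le n$ for every $B\ge1$.

**Corollary 9.** *For sufficiently large $n$ and $n^{11}\le W\le2^{n^{1/8}}$,*

$$\mathcal E_{n,W}(W/n^{11})\ge n-O(n^{7/8})\qquad\text{and}\qquad\mathcal E_{n,W}(n^{15}W)\le 2/n.$$

Thus the divergence in Theorem 8 is optimal up to a lower-order term, and its budget for $mC$ is optimal up to a polynomial factor.

## 5 Conclusions and Future Work

We showed that bounding the weights of an RBM can cost almost all of its likelihood advantage over the uniform distribution, even when exponentially many hidden units are offered in exchange. The weight hypothesis of Martens et al. therefore cannot be removed by a general weight reduction that approximately preserves likelihood.

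It remains open whether the sharp threshold extends from $W\le2^{n^{1/8}}$ to $W=2^{\Omega(n)}$. It also remains open whether a superpolynomial separation holds at constant total variation distance, where a model may ignore a small part of the target altogether.

## A Proofs for Section 2.2

**Proof of Lemma 2.** Consider a monomial $a\,x_1\cdots x_r$ with $1\le r\le d$. The $r+1$ patterns $0,\,10,\,\dots,\,1^{r-1}0,\,1^r$ on its variables partition the cube. On each pattern the monomial has a constant value $v\in\{0,a\}$. For each pattern, introduce a neuron with input

$$v+|a|+K-2(|a|+K)\cdot(\text{number of positions of the pattern that }\mathbf x\text{ violates}).$$

This is affine in $\mathbf x$. It is at least $K$ when the pattern holds and at most $-K$ otherwise. Since $|\mathrm{soft}(y)-\max(0,y)|\le e^{-|y|}$, these neurons sum to $a\,x_1\cdots x_r+|a|+K$, with error at most $(r+1)e^{-K}$. Now sum over the monomials. $\square$

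**Proof of Corollary 3.** Apply Lemma 2 to $-3nG$ with $K=3n$. The error is at most $\eta=2^ne^{-3n}$. Also $\sum_{\mathbf x\notin S}e^{-3nG(\mathbf x)}\le\eta$. Hence every $\mathbf x\in S$ has

$$p(\mathbf x)\ge\frac{e^{-2\eta}}{|S|+\eta}\ge\frac{e^{-3\eta}}{|S|}.$$

The total variation distance is therefore at most $3\eta\le2^{-n}$. Conditioning on membership in $S$ gives $H(p)\le1+\log|S|+n2^{-n}$. $\square$

## B Proofs for Section 2.3

**Fact 10** (Muroga, 1971)**.** *Every linear threshold function on $\{0,1\}^n$ has a representation with integer weights and threshold of magnitude $2^{O(n\log n)}$.*

**Proposition 11.** *Let $h$ be monotone on an interval of $R$ consecutive integers, and suppose it varies by at most $V$ there. Write $h(z)=\sum_{-R/2<\omega\le R/2}\hat h(\omega)e^{2\pi\mathrm i\omega z/R}$ on that interval. Then $\sum_{\omega\ne0}|\hat h(\omega)|\le V(1+\ln R)$.*

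*Proof.* Up to a constant, $h$ is a combination of indicators of subintervals whose coefficients have total magnitude at most $V$. Summing a geometric series shows that the Fourier coefficient of such an indicator at $\omega\neq0$ has modulus at most $1/(R|\sin(\pi\omega/R)|)\le1/(2|\omega|)$. Now sum over $\omega$. $\square$

**Proof of Lemma 4.** Put $\delta=\Delta(p,\nu)$ and $V=3mnC$. Let $g$ be the sum of the neurons of $q$, so that $g$ varies by at most $V$.

By Fact 10 and Proposition 11, each threshold function is a constant plus a combination of plane waves with coefficients of total modulus $O(n\log n)$. Its expectations under $p$ and $\nu$ therefore differ by $O(\delta n\log n)$. A neuron $h$ with minimum $\lambda$ and maximum $\lambda'$ on the cube satisfies

$$h(\mathbf x)=\lambda+\int_\lambda^{\lambda'}\mathbf 1[h(\mathbf x)>s]\,ds,$$

and each integrand is a threshold function. Hence $|\mathbb E_pg-\mathbb E_\nu g|=O(\delta Vn\log n)$.

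Next we control the visible biases. After adding a constant to $f$, we can write

$$f(\mathbf x)=g(\mathbf x)-\sum_i|c_i|\,\mathbf 1[x_i\ne x_i^*]$$

for a suitable $\mathbf x^*$. Call a coordinate *large* if $|c_i|>V+n$. Replacing $|c_i|$ by $V+n$ at each large coordinate gives a function $f'\ge f$ and a distribution $q'=e^{f'}/Z'$.

On strings that agree with $\mathbf x^*$ at all large coordinates, $f'=f$. If a string disagrees at $r\ge1$ large coordinates, resetting them raises $f'$ by at least $r(V+n)-V\ge rn$. Therefore $Z'\le(1+e^{-n})^nZ\le2Z$, and so $q\le2q'$ pointwise.

Since $x_i=(1-e^{\mathrm i\pi x_i})/2$, the expectations of $x_i$ under $p$ and $\nu$ differ by at most $\delta$. Thus

$$|\mathbb E_pf'-\mathbb E_\nu f'|\le O(\delta Vn\log n)+\delta n(V+n)=O(\delta mCn^2\log n).$$

Finally,

$$\mathrm{KL}(p\|q)+H(p)\ \ge\ \mathbb E_p[-\log q']-1\ \ge\ \mathbb E_\nu[-\log q']-1-O(\delta mCn^2\log n),$$

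and $\mathbb E_\nu[-\log q']\ge H(\nu)$. $\square$

## C Proofs for Section 2.4

We begin with a standard construction of equal-weight quadrature nodes.

**Proposition 12.** *For real $\alpha$ with $|\alpha|\le1/2$ and an integer $U\ge1$, there are $b_1,\dots,b_{2U+1}\in[-\pi,\pi]$ with $\sum_se^{\mathrm ib_s}=\alpha$ and $\sum_se^{\mathrm i\omega b_s}=0$ for all integers $2\le\omega\le U$.*

*Proof.* Let $E(z)$ be the degree-$U$ Taylor polynomial of $e^{-\alpha z}$. On the closed unit disc we have $|E-1|\le e^{1/2}-1<1$, so $E$ has no zeros there. Put

$$P(z)=E(z)+z^{2U+1}E(1/z).$$

The ratio of the second term to the first is analytic on the closed disc, has modulus one on the circle, and vanishes at zero. Its modulus is therefore less than one inside the disc, so $P$ has no zeros there. Since $P(z)=z^{2U+1}P(1/z)$, it has none outside the circle either.

Thus $P(z)=\prod_{s=1}^{2U+1}(1-e^{\mathrm ib_s}z)$. Since $P(z)=e^{-\alpha z}+O(z^{U+1})$, comparing the Taylor coefficients of $\ln P$ proves the claim. $\square$

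Let $\gamma_\omega=\pi\omega/\sinh(\pi\omega)$, with $\gamma_0=1$. This is the characteristic function of the logistic density $\mathrm{soft}''$. Put $A_0=\gamma_1/(2\pi)$.

**Lemma 13.** *Let $|A|\le A_0$ and let $U\ge n+2$ be an integer. On the cube, any function $A\cos(\theta^\top\mathbf x+\phi)$ is within $O(e^{-U})$ of an affine function plus a sum of $O(U^2)$ neurons with weights $O(U)$.*

*Proof.* Reduce $\phi$ and each $\theta_i$ into $[-\pi,\pi]$. Then $y=\theta^\top\mathbf x+\phi$ satisfies $|y|\le\pi(n+1)$. Apply Proposition 12 with $\alpha=-\pi A/\gamma_1$, and set

$$F(y)=\sum_{s=1}^{2U+1}\sum_{|j|\le U}\mathrm{soft}(y+b_s+2\pi j).$$

Poisson summation gives

$$\sum_{j\in\mathbb Z}\mathrm{soft}''(y+2\pi j)=\frac1{2\pi}\sum_{\omega\in\mathbb Z}\gamma_\omega e^{\mathrm i\omega y}.$$

Evaluate this identity at $y+b_s$ and sum over $s$. For $|y|\le\pi(n+1)$, the terms with $|j|>U$ total $O(Ue^{-\pi U})$, because $\mathrm{soft}''(y)\le e^{-|y|}$ and $|y+b_s|\le\pi U$. The harmonics with $2\le|\omega|\le U$ cancel, and those with $|\omega|>U$ total $O(U^2e^{-\pi U})$. Hence, on this interval,

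$$F''(y)=\frac{2U+1}{2\pi}-A\cos y+O(U^2e^{-\pi U}).$$

Integrating twice from zero,

$$F(y)=\frac{2U+1}{4\pi}\,y^2+A\cos y+(\text{affine in }y)+O(U^4e^{-\pi U}).$$

On the cube, the quadratic term is an affine function plus at most $n^2$ monomials of degree two with coefficients $O(U)$. Cancel these monomials using Lemma 2 with $K=2U$. $\square$

**Proof of Theorem 5.** Round each weight toward zero to a multiple of $\tau=\epsilon/(4mn)$. Since $\mathrm{soft}$ is 1-Lipschitz, $f$ changes by at most $\epsilon/4$.

Each neuron is now a monotone function of an integer linear form. That form ranges over an interval of $R\le nW/\tau+1$ integers, on which the neuron varies by at most $nW$. Apply Proposition 11, take real parts, and split each cosine into equal pieces of amplitude at most $A_0$. This produces at most $R+nW(1+\ln R)/A_0$ pieces per neuron, and $T=O(m^2W\Lambda^2/\epsilon)$ pieces in all.

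Apply Lemma 13 to every piece. Since $\ln(T/\epsilon)=O(\Lambda)$, some $U=O(\Lambda)$ makes the total error of this step at most $\epsilon/4$. Absorb the affine terms into the visible biases. The resulting network has $O(T\Lambda^2)$ neurons and is within $\epsilon/2$ of $f$, up to a constant. Normalization at most doubles the error. $\square$

## D Proofs for Section 3

**Proposition 14.** *If $|f_1|,|f_2|\le1$ and $\mathbf y,\mathbf y'$ are independent and uniform in $\{0,1\}^k$, then*

$$\Big|\mathbb E\,f_1(\mathbf y)f_2(\mathbf y')\,e^{\mathrm i\sum_j\phi_jy_jy_j'}\Big|\le\prod_j\sqrt{\frac{1+|\cos(\phi_j/2)|}2}.$$

*Proof.* The expectation equals $2^{-k}f_1^\top(\bigotimes_jA_j)f_2$, where $A_j=\frac12\left(\begin{smallmatrix}1&1\\1&e^{\mathrm i\phi_j}\end{smallmatrix}\right)$. Both vectors have norm at most $2^{k/2}$. The eigenvalues of $A_jA_j^*$ are $(1\pm|\cos(\phi_j/2)|)/2$, and operator norms multiply under tensor products. $\square$

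### D.1 Proof of Lemma 6

For integers $-R/2<\omega\le R/2$, put

$$\rho(\omega)=\prod_{i=1}^k\sqrt{\frac{1+|\cos(\pi\omega u_i/R)|}2}.$$

Choose the $u_i$ independently and uniformly from $\{0,\dots,M-1\}$. If $|\omega|\ge R/M$, then

$$|\mathbb E\,e^{2\pi\mathrm i\omega u_i/R}|\le\frac1{M|\sin(\pi\omega/R)|}\le\frac12.$$

The inequality $|\cos\phi|\le(1+\cos^2\phi)/2$ gives $(1+|\cos\phi|)/2\le(7+\cos2\phi)/8$. Therefore $\mathbb E\rho(\omega)^2\le(15/16)^k$, and $\mathbb E\rho(\omega)\le(15/16)^{50L}\le M^{-4}$. Since $R\le M^3$, we can fix the $u_i$ so that

$$\sum_{|\omega|\ge R/M}\rho(\omega)\le1/M.$$

The case $s=0$ is trivial, so let $s\ge1$. Expand $f_3$ in a Fourier series on $\{0,\dots,R-1\}$. Each coefficient has modulus at most one. By Proposition 14, the quantity in the lemma is at most

$$\sum_\omega|e^{2\pi\mathrm i\omega s/R}-1|\,\rho(\omega).$$

There are fewer than $4(k+1)$ frequencies with $0<|\omega|<R/M$, and each contributes at most $2\pi s/M$. The remaining frequencies contribute at most $2/M$ in total. Since $k\ge500$, the sum is at most $30ks/M$. $\square$

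### D.2 Proof of Theorem 7

Fix $v$ so large that $P=\binom v2$ satisfies

$$P\ge5\cdot102^2\qquad\text{and}\qquad \frac{P}{P+100v}\ge1-\frac\epsilon4.$$

Implied constants in this proof may depend on $\epsilon$. Choose the largest $L$ with $vk+P\ell\le n$. Then $n=(P+100v)L+O(\log n)$, and $n/(2P)\le L\le n/P$ for large $n$.

The visible units consist of blocks $\mathbf y^1,\dots,\mathbf y^v\in\{0,1\}^k$, an $\ell$-bit register $z_{ab}$ for each pair $a<b$, and some unconstrained leftover bits. Reading registers as binary integers, put

$$G=\sum_{a<b}\big(z_{ab}-Q(\mathbf y^a,\mathbf y^b)\big)^2.$$

For large $n$, this is a sum of at most $P(102L)^2$ monomials of degree at most four, with coefficients of magnitude at most $R^2\le M^6$. Corollary 3 gives an RBM $p$ with at most $5P(102L)^2\le n^2$ hidden units and weights at most $6n(M^6+1)\le2^n$.

Let $\mu$ be the uniform distribution on the zeros of $G$, and let $L'=\lfloor(1-\epsilon/2)L\rfloor$. Obtain $\nu$ from $\mu$ by adding to each register an independent uniform element of $\{0,\dots,2^{L'}-1\}$. The added numbers can be recovered from the resulting string, so $H(\nu)=H(\mu)+PL'$.

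Pass from $\mu$ to $\nu$ one register at a time. At the step for $z_{ab}$, condition on the leftover bits, on all the added numbers, and on all blocks other than $\mathbf y^a$ and $\mathbf y^b$. Every other register then depends on at most one of these two blocks. A plane wave therefore has the form $f_1(\mathbf y^a)f_2(\mathbf y^b)f_3(z_{ab})$, and Lemma 6 applies. Summing over the $P$ steps, and adding the distance between $p$ and $\mu$,

$$\Delta(p,\nu)\le30Pk\,2^{-\epsilon L/2}+2^{1-n}.$$

Take $c=\epsilon/(8P)$. If $mC\le2^{cn}$, then $mC\le2^{\epsilon L/4}$ and the error term in Lemma 4 is $o(1)$. Since $H(p)\le H(\mu)+2$, for large $n$ we obtain

$$\mathrm{KL}(p\|q)\ge PL'-3-o(1)\ge(1-3\epsilon/4)n-O(\log n)\ge(1-\epsilon)n.\qquad\square$$

## E Proofs for Section 4

### E.1 Proof of Theorem 8

Put $t=\lceil n^{1/8}\rceil$ and $D=2t^4$. Let $M=2^L$ be the largest power of two with $n^4M^{20}\le W$. For large $n$ we have $5\le L\le n^{1/8}$. Take $k,\ell,R,Q$ as in Lemma 6, and put $\beta=15k/M$. Since $L^{20}\le n^{5/2}$,

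$$n^2\beta^{20}=O(n^{17/2}/W)=o(1).\tag{1}$$

Divide the visible units into three kinds.

- **Carriers.** There are 20 pools of $t^6$ carriers each. Carrier $e$ consists of $\mathbf y_e,\mathbf y'_e\in\{0,1\}^k$ and an $\ell$-bit register $z_e$. Put $\xi_e=2(z_e-Q(\mathbf y_e,\mathbf y_e'))-1$, which is always an odd integer.
- **Seeds.** There are bits $r_{g,a}$ and $r'_{g,b}$ for $g\in[t^6]$ and $a,b\in[t]$.
- **Payload.** The remaining $N$ bits are indexed by distinct triples $j=(g,a,b)$ and written as signs $\sigma_j=1-2x_j$.

Carriers and seeds use $O(t^7)$ bits. Thus $N=n-O(n^{7/8})$, and there are enough triples because $N\le t^8$.

**Claim 1.** *Each payload index $j$ can be assigned a set $S_j$ of 20 carriers so that, for every set $J$ of indices with $1\le|J|\le D$, at least $\max(20,10|J|)$ carriers lie in exactly one of the sets $S_j$, $j\in J$.*

*Proof.* Form each $S_j$ by choosing one carrier from each pool, uniformly and independently. Fix $J$ of size $s\le D$ and reveal its $20s$ choices in order. Conditionally on the past, each choice repeats an earlier one with probability at most $s/t^6\le2/t^2$. So the probability of at least $5s$ repeats is at most $2^{20s}(2/t^2)^{5s}$.

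There are at most $t^{8s}$ sets of size $s$, and $\sum_{s\ge1}(2^{25}/t^2)^s<1$ for large $t$. Fix an outcome in which every such $J$ has fewer than $5|J|$ repeats. The carriers chosen more than once account for at most twice as many choices as there are repeats, so at least $10|J|$ carriers are chosen exactly once. When $|J|=1$, all 20 are. $\square$

We now define the target. For $j=(g,a,b)$ let $\eta_j=1-2r_{g,a}r'_{g,b}$, and put

$$G=\sum_e(\xi_e^2-1)+\sum_j\Big(\sum_{e\in S_j}\xi_e^{20}-20\,\sigma_j\eta_j\prod_{e\in S_j}\xi_e\Big).$$

The terms of the first sum are nonnegative because $\xi_e$ is odd. Those of the second are nonnegative by the inequality of arithmetic and geometric means. So $G$ is a nonnegative integer, and it vanishes exactly when

$$\xi_e\in\{-1,1\}\ \text{ for all }e,\qquad\sigma_j=\eta_j\prod_{e\in S_j}\xi_e\ \text{ for all }j.\tag{2}$$

Each $\xi_e$ is a sum of $O(L)$ monomials of degree at most two, with coefficients of magnitude at most $R=O(LM)$. Expanding without collecting terms, $G$ is a sum of $O(nL^{20})$ monomials of degree at most 43, with coefficients $O((LM)^{20})$. Corollary 3 gives an RBM $p$ with $O(n\log^{20}W)$ hidden units and weights $O(n^{7/2}M^{20})$. For large $n$ these weights are at most $W$.

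Let $\mu$ be the uniform distribution on the solutions of (2). Under $\mu$, the carriers and seeds are mutually independent, and the seeds are uniform. Within a carrier, $\mathbf y_e$, $\mathbf y'_e$ and $z_e-Q\in\{0,1\}$ are independent and uniform. Hence $\mathbb E_\mu\xi_e=0$. Moreover, Lemma 6 with $s=1$ shows that every plane wave $\psi_e$ on the bits of carrier $e$ satisfies

$$|\mathbb E_\mu\,\xi_e\psi_e|\le\beta.\tag{3}$$

Obtain $\nu$ from $\mu$ by replacing the payload with independent uniform bits. Then $H(\nu)=H(\mu)+N$.

Up to a constant factor of modulus one, any plane wave can be written as

$$\psi=\chi\,e^{\mathrm iY},\qquad Y=\sum_j\theta_j\sigma_j,\qquad|\theta_j|\le\pi/2,$$

where $\chi$ is a plane wave on the carriers and seeds. We consider two cases.

**Claim 2.** *If $\sum_j\theta_j^2\le t^4/10$, then $|\mathbb E_\mu\psi-\mathbb E_\nu\psi|\le6n^2\beta^{20}+2\cdot2^{-t^4}$.*

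*Proof.* Write $\sigma_J=\prod_{j\in J}\sigma_j$, and let $1\le|J|\le D$. By (2) and Claim 1, under $\mu$ the sign $\sigma_J$ is a function of the seeds times the product of the signs of at least $\max(20,10|J|)$ distinct carriers. Independence and (3) give

$$\mathbb E_\mu\sigma_J=0,\qquad|\mathbb E_\mu\,\chi\sigma_J|\le\beta^{\max(20,\,10|J|)}.\tag{4}$$

In particular, $Y$ has the same $D$-th moment under $\mu$ as under $\nu$. That moment is at most the corresponding Gaussian moment, so under either distribution

$$\frac{\mathbb EY^D}{D!}\le\frac{\big(\frac12\sum_j\theta_j^2\big)^{D/2}}{(D/2)!}\le(e/20)^{t^4}\le2^{-t^4}.$$

Let $T=\sum_{s<D}(\mathrm iY)^s/s!$. Since $|e^{\mathrm iY}-T|\le Y^D/D!$, replacing $e^{\mathrm iY}$ by $T$ changes each of the two expectations by at most $2^{-t^4}$.

Expand $T=\sum_{|J|<D}T_J\sigma_J$. Its coefficients satisfy $|T_J|=|\mathbb E_\nu T\sigma_J|\le\mathbb E_\nu|T|\le2$. The term $J=\emptyset$ contributes equally to $\mathbb E_\mu\chi T$ and $\mathbb E_\nu\chi T$. All other terms have expectation zero under $\nu$. By (4),

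$$|\mathbb E_\mu\chi T-\mathbb E_\nu\chi T|\le2\Big(n\beta^{20}+\sum_{s\ge2}(n\beta^{10})^s\Big)\le6n^2\beta^{20},$$

where we used $n\beta^{10}\le1/2$, which follows from (1). $\square$

**Claim 3.** *If $\sum_j\theta_j^2>t^4/10$, then $|\mathbb E_\mu\psi|$ and $|\mathbb E_\nu\psi|$ are both at most $e^{-t^2/80}$.*

*Proof.* Since $\cos u\le e^{-u^2/2}$ on $[-\pi/2,\pi/2]$, we have $|\mathbb E_\nu\psi|\le\prod_j\cos\theta_j\le e^{-t^4/20}$.

For $\mu$, set $\theta_j=0$ on the unused triples. Some pair $(a,b)$ has $\sum_g\theta_{g,a,b}^2>t^2/10$. Condition on the carriers and on all seeds except $\mathbf y=(r_{g,a})_g$ and $\mathbf y'=(r'_{g,b})_g$. The payload sign with index $(g,a,b)$ is then $\pm(1-2y_gy_g')$, with a fixed choice of $\pm$. Every other payload sign depends on at most one of $\mathbf y$ and $\mathbf y'$.

Proposition 14 therefore applies with $|\phi_g|=2|\theta_{g,a,b}|$. It bounds the modulus of the conditional expectation by

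$$\prod_g\cos(\theta_{g,a,b}/2)\le\exp\Big(-\tfrac18\sum_g\theta_{g,a,b}^2\Big)\le e^{-t^2/80}.\qquad\square$$

Combining Claims 2 and 3 with (1) and $W\le2^t$, we obtain

$$\Delta(p,\nu)\le6n^2\beta^{20}+2e^{-t^2/80}+2^{1-n}=O(n^{17/2}/W).$$

If $mC\le W/n^{11}$, the error term in Lemma 4 is $O(n^{-1/2}\log n)$. Since $H(p)\le H(\mu)+2$,

$$\mathrm{KL}(p\|q)\ge N-3-o(1)=n-O(n^{7/8}).\qquad\square$$

### E.2 Proof of Corollary 9

The RBM of Theorem 8 has $O(n^{7/2})\le n^4$ hidden units, which gives the first inequality.

For the second, apply Theorem 5 with $m=n^4$ and $\epsilon=1/n$. Here $\Lambda=O(n)$, so the simulating RBM has size $O(n^{13}W)$ and weights $O(n)$. Their product is at most $n^{15}W$ for large $n$, and the divergence is at most $1/(n\ln2)\le2/n$. $\square$
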